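\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\di}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sech}{sech}

\title{Sharp Amplification Rates for Surrogate Errors\\ along Schr\"odinger Bridge Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inoue, Kalise and Lauri\`ere replace the drift and running cost of a mean-field Schr\"odinger bridge by surrogates. Under a small-gain condition, they bound the distance between true and learned trajectories driven by the same noise. We determine the worst-case growth rate of this distance without that condition. We work in a fixed dimension $d$, with smooth bridges having noise level $\sigma$, an $L_f$-Lipschitz drift, an $L_F$-Lipschitz cost, and $C_Z$-Lipschitz potentials. For $d\ge2$, the mean forward trajectory error is amplified over a horizon $T$ by $e^{\Theta(\Lambda T)}$, up to polynomial factors, where
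\[
\Lambda=L_f+\min\bigl\{\sigma^{2/3}(L_F+L_fC_Z)^{2/3},\ \sigma^2C_Z^2\bigr\}.
\]
For $d=1$ the rate is $L_f$. For moments of order $1<p\le2$ it is $L_f+\sigma^2C_Z^2$ in every dimension. When $d\ge2$ and the horizon, the Lipschitz constants and the control bound equal one, the surrogate accuracy that guarantees close trajectories is $\exp(-\Theta(\sigma^{-2/3}))$ as $\sigma\to0$. The lower bound is attained by two bridges with time-dependent coefficients, identical controls and identical marginals, whose trajectories end a constant distance apart with probability at least $0.9$.
\end{abstract}

\section{Introduction}

A Schr\"odinger bridge is the least costly way to steer a diffusion from one prescribed law to another~\cite{Leonard}. In the mean-field version~\cite{BCGL}, the drift $f$ and the running cost $F$ depend on the population, and evaluating them can dominate the cost of a particle-based solver such as~\cite{Liu}. Inoue, Kalise and Lauri\`ere~\cite{IKL} therefore train surrogates $\tilde f(x,t)$ and $\tilde F(x,t)$ and solve the bridge problem for these.

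Their guarantee concerns individual trajectories. The true and learned processes start at the same point and share one Brownian motion, and their mean-square distance is bounded by a constant times the squared surrogate errors. The proof needs a small-gain condition, which forces $\sigma^2C_Z^2T<1/4$ (Remark~\ref{rem:gain}). Here $C_Z$ bounds the gradients of the logarithmic potentials, so that $\sigma^2C_Z$ bounds the control. The control can then move a particle by at most $\sigma\sqrt T/2$, which is less than the noise does. Transport over longer distances lies outside the theorem.

In this paper we ask what the best guarantee is when that condition is dropped. The contributions, all for smooth bridges in a fixed dimension, are:
\begin{enumerate}[label=\arabic*)]
\item Matching upper and lower bounds on the exponential growth rate of the $p$-th moment of the forward trajectory error, for $0<p\le2$ and all positive $L_f,L_F,C_Z,\sigma,T$ (Theorem~\ref{thm:main}). The rate changes at $p=1$. For $p\le1$ it also changes between $d=1$ and $d=2$, where a $2/3$ power law appears.
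\item An accuracy threshold $\exp(-\Theta(\sigma^{-2/3}))$ at small noise, for $d\ge2$ and data of unit size (Theorem~\ref{thm:noise}). The failure is macroscopic, affects most trajectories, and cannot be seen in the time marginals.
\item A one-sided Hessian bound of order $(L_F+L_fC_Z)^{2/3}$, plus terms in $L_f$ and the remaining time, for the value function (Lemma~\ref{lem:semi}). It uses no bound on the second derivatives of $f$ or $F$.
\end{enumerate}
The main work is the case $p\le1$. For $p>1$, the upper bound builds on a known estimate for stochastic flows and the lower bound is a short two-mode example.

Section~\ref{sec:problem} sets up the coupled bridges. Section~\ref{sec:theory} states the assumptions and results, Section~\ref{sec:examples} gives the extremal examples, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in Appendix~\ref{app:proofs}.

\paragraph{Related Work.}
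The closest result is the total energy bound of~\cite{IKL}, which comes without a lower bound. Most other quantitative stability results for bridges compare laws or potentials under a change of marginals or cost~\cite{EN,CCGT,DLP}. Such results do not determine the distance between coupled trajectories.

For a Brownian reference without running cost, the map from the noise to the endpoint is the Brownian transport map~\cite{MS}, and the coupling of two such processes is studied in~\cite{AXY}. For the related deterministic heat-flow map, there are Lipschitz and stability estimates for regular targets~\cite{FMS,CPZ,CEP}. For $L$-log-Lipschitz perturbations of a Gaussian, the constants in~\cite{FMS,CPZ} are exponential in $L^2$. For bounded drifts, Mohammed, Nilssen and Proske~\cite{MNP}, building on Davie~\cite{Davie}, bound the moments of the derivative of the flow. These results correspond to the rate $\sigma^2C_Z^2$. We show that this rate is optimal for $p>1$ and find the smaller optimal rate for $p\le1$. We know of no earlier occurrence of the $2/3$ law in this problem.

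Several ideas in the proofs come from elsewhere. Lemma~\ref{lem:drift} is a dynamic form of the usual comparison of two entropic optimizers, as in~\cite{EN}. Lemma~\ref{lem:semi} is an estimate of Li--Yau--Hamilton type~\cite{LY,Hamilton}. The estimate of~\cite{LY} needs a bound on the Laplacian of the potential, and we replace this by a bound on Fisher information. Related computations along bridges are in~\cite{Conforti19}, and semiconvexity under conditions on the marginals is proved in~\cite{Conforti24}. The use of Jacobian determinants for one-sided Lipschitz flows is classical~\cite{BJM}. The chaotic example combines generation of diffeomorphisms by Lie brackets~\cite{AC}, random-phase sine shears~\cite{Pierrehumbert}, and self-similar rescaling of a mixing flow~\cite{ACM}.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and set $\langle x\rangle=(1+|x|^2)^{1/2}$. Gradients, Lipschitz constants and $C^k$ norms refer to the space variable. Positive constants $c,C$ depend only on $d$ and $p$ and may change from line to line.

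\section{Problem Formulation}\label{sec:problem}

The stability analysis of~\cite{IKL} sees the interaction only through the fields $f(x,t,\rho_t)$ and $F(x,t,\rho_t)$ along the true marginals. We write these as $f(x,t)$ and $F(x,t)$. The Hamilton--Jacobi--Bellman and Fokker--Planck system of~\cite{IKL} is then
\begin{align}
-\partial_tY&=f\cdot\nabla Y-\tfrac{\sigma^2}2|\nabla Y|^2+\tfrac{\sigma^2}2\Delta Y+F,\label{eq:hjb}\\
\partial_t\rho&=-\dv(b\rho)+\tfrac{\sigma^2}2\Delta\rho,\qquad b\coloneqq f-\sigma^2\nabla Y.\label{eq:fp}
\end{align}
The backward potential is $\widehat Y\coloneqq-\log\rho-Y$.

By a \emph{bridge} we mean a smooth solution $(f,F,Y,\rho)$ of \eqref{eq:hjb}--\eqref{eq:fp} on $\R^d\times[0,T]$ such that each $\rho_t$ is a positive probability density with finite first moment, and every spatial derivative of order at least one of $f,F,Y,\log\rho$ is bounded. The bounds on derivatives of order two and higher only justify the calculations. They do not enter our estimates.

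Given a true bridge and a learned bridge $(\tilde f,\tilde F,\tilde Y,\tilde\rho)$ with the same initial law, the coupled trajectories are
\[
\mathrm dX_t=b(X_t,t)\di t+\sigma\di W_t,\qquad
\mathrm d\tilde X_t=\tilde b(\tilde X_t,t)\di t+\sigma\di W_t,\qquad X_0=\tilde X_0\sim\rho_0 .
\]
Thus $X_t\sim\rho_t$ and $\tilde X_t\sim\tilde\rho_t$. The trajectory error is $z_t\coloneqq\tilde X_t-X_t$.

\section{Stability Analysis}\label{sec:theory}

\subsection{Setup}

Fix $L_f,L_F,C_Z,\sigma,T>0$. A pair of bridges is \emph{admissible} if it satisfies the following assumptions.

\begin{assumption}[Common endpoints]
$\tilde\rho_0=\rho_0$ and $\tilde\rho_T=\rho_T$.
\end{assumption}

\begin{assumption}[Lipschitz coefficients]
At every time, $f$ and $\tilde f$ are $L_f$-Lipschitz, and $F$ and $\tilde F$ are $L_F$-Lipschitz.
\end{assumption}

\begin{assumption}[Gradient bounds]
The forward and backward potentials of both bridges have gradients bounded by $C_Z$.
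\end{assumption}

Let $\eps_f=\sup|\tilde f-f|$ and $\eps_F=\sup|\tilde F-F|$, and combine them into the dimensionless error
\[
\bar\eps\coloneqq\frac{\sqrt T}{\sigma}\,\eps_f+T(\eps_F+C_Z\eps_f).
\]
The optimal stability constant for the $p$-th moment is
\[
\A_p\coloneqq\sup\ \frac{\sup_{t\le T}(\E|z_t|^p)^{1/p}}{\sigma\sqrt T\,\bar\eps},
\]
where the supremum is over admissible pairs with $0<\bar\eps<\infty$.

\begin{remark}[Omitted hypotheses]\label{rem:gain}
The theorem of~\cite{IKL} has two further hypotheses. The first is the small-gain condition. In the notation of that paper it includes $b_Y<1$, where
\[
b_Y\ge\frac{4\sigma^2C_Z^2T}{\eta(2-\eta)}\ge4\sigma^2C_Z^2T .
\]
The second is the endpoint condition
\begin{equation}\label{eq:iv}
Y(\cdot,0)=-\log\rho_0,\qquad Y(\cdot,T)=0
\end{equation}
for both bridges. This is a restriction and not just a normalization: if $f=F=0$, the second equality gives $Y\equiv0$, which contradicts the first. We therefore leave \eqref{eq:iv} out of the definition of $\A_p$. The last part of Theorem~\ref{thm:noise} shows that imposing it does not remove the $2/3$ law.
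\end{remark}

\subsection{Results}

Set $G\coloneqq L_F+L_fC_Z$ and
\[
\Lambda_{p,d}\coloneqq
\begin{cases}
L_f, & 0<p\le1,\ d=1,\\[2pt]
L_f+\min\{(\sigma G)^{2/3},\ \sigma^2C_Z^2\}, & 0<p\le1,\ d\ge2,\\[2pt]
L_f+\sigma^2C_Z^2, & 1<p\le2,\ d\ge1.
\end{cases}
\]

\begin{theorem}[Optimal amplification rate]\label{thm:main}
Let $d\ge1$ and $0<p\le2$. There are $c,C>0$, depending only on $d$ and $p$, such that for all $L_f,L_F,C_Z,\sigma,T>0$,
\[
c\,\Lambda_{p,d}T-C\log(2+\sigma^2C_Z^2T)\ \le\ \log\A_p\ \le\ C\Lambda_{p,d}T+C\log(2+\sigma^2C_Z^2T).
\]
\end{theorem}

The constant $\A_p$ could in principle be large only for infinitesimal errors. The next result shows that the separation can become macroscopic. The choice $C_Z=\sigma^{-2}$ means that the control is bounded by one.

\begin{theorem}[Accuracy threshold at small noise]\label{thm:noise}
Let $d\ge2$, $T=L_f=1$, $C_Z=\sigma^{-2}$ and $1\le L_F\le\sigma^{-2}$. There are $c,C,\sigma_0>0$, depending only on $d$, such that the following hold for $\sigma\le\sigma_0$.
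\begin{enumerate}[label=(\roman*)]
\item Every admissible pair with $\eps_f+\eps_F\le\exp(-C\sigma^{-2/3})$ satisfies $\sup_t\E|z_t|\le\exp(-\sigma^{-2/3})$.
\item Some admissible pair with $\tilde Y=Y$ and $\tilde\rho=\rho$ satisfies
\[
\eps_f+\eps_F\le\exp(-c\sigma^{-2/3}),\qquad \PP(|z_1|\ge c)\ge0.9 .
\]
\end{enumerate}
If $L_F=\sigma^{-2}$, the pair in (ii) can also be chosen to satisfy \eqref{eq:iv}.
\end{theorem}

The upper bounds are proved in three steps. The common endpoints make the two drifts close along the learned trajectory (Lemma~\ref{lem:drift}), which reduces the problem to the Jacobian of the true flow. Its second moment is bounded in Lemma~\ref{lem:second}. For the first moment, Lemma~\ref{lem:semi} limits how fast the flow can contract in any direction. Stretching faster than that must increase volume, and the mean increase of volume is small (Lemma~\ref{lem:volume}).

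\begin{remark}[Consequences for the energy bound]
The total energy $\mathcal E$ of~\cite{IKL} dominates $\sup_t\E|z_t|^2$. Take the parameters of Theorem~\ref{thm:noise}, with $\sigma$ small. A bound $\mathcal E\le K(\eps_f^2+\eps_F^2)$ for all admissible pairs needs $K\ge\exp(c\sigma^{-2})$, by Theorem~\ref{thm:main}. A H\"older bound $\mathcal E\le K(\eps_f+\eps_F)^{\alpha}$, with any $\alpha>0$, still needs $K\ge c\exp(c\alpha\sigma^{-2/3})$, by Theorem~\ref{thm:noise}. When $L_F=\sigma^{-2}$, the latter conclusion holds even for pairs satisfying \eqref{eq:iv}.
\end{remark}

\section{Extremal Examples}\label{sec:examples}

Each term of $\Lambda_{p,d}$ has its own example. We state them for $\sigma=1$. In the first, the uncontrolled drift expands space and then contracts it.

\begin{proposition}[Linear expansion]\label{prop:linear}
For all $d\ge1$ and $p>0$,
\[
\A_p\ge\frac{e^{L_fT/(2\pi)}}{\pi(1+C_Z\sqrt T)} .
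\]
\end{proposition}

In the second, $f=F=0$ and the population splits in two. The rare trajectories that hesitate between the two groups dominate every moment above the first.

\begin{proposition}[Two modes]\label{prop:modes}
Let $d\ge1$, $p>1$, $C_Z=3\sqrt d$ and $T\ge1$. For all $L_f,L_F>0$,
\[
\A_p\ge c\,T^{-3/2}e^{(p-1)T/(2p)} .
\]
\end{proposition}

In the third, the optimal control itself stirs the population. Eddies of size $r$ and speed $v$ need a force of order $v^2/r$, and they outrun diffusion when $vr\gtrsim1$. With a force of size $G$, this suggests a largest stirring rate $v/r\approx G^{2/3}$. The force can come from the cost, or from a weak drift acting on a fast control.

\begin{proposition}[Chaotic optimal control]\label{prop:chaos}
Let $d\ge2$. There are $c,C_1>0$ with the following property. Let $\ell\ge1$, $T\ge C_1\sqrt\ell$ and $0<\eps\le c$. Then there is a pair of bridges with $\tilde Y=Y$, $\tilde\rho=\rho$ and
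\[
\PP\bigl(|z_T|\ge c\,\ell\min\{1,\eps e^{cT}\}\bigr)\ge0.9 ,
\]
and it can be chosen in either of the following forms.
\begin{enumerate}[label=(\alph*)]
\item $f=0$, $\Lip F\le C_1$, $|\nabla Y|,|\nabla\widehat Y|\le C_1\sqrt\ell$, and \eqref{eq:iv} holds. In this form set $B=0$.
\item For any given $B\ge C_1\sqrt\ell$: $F=0$, $\Lip f\le C_1/B$, and $|\nabla Y|,|\nabla\widehat Y|\le4B$.
\end{enumerate}
In both forms, $\|\tilde f-f\|_{C^1}\le C_1\eps$ and $\|\tilde F-F\|_{C^1}\le C_1(1+B)\eps$ at every time.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For smooth bridges in a fixed dimension, forward trajectories are stable without a small-gain condition, and Theorem~\ref{thm:main} gives the exponential cost of removing it. At small noise, reproducing trajectories can require exponentially accurate surrogates, even when the control and all marginals are reproduced exactly.

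Some questions are left open. Our constants depend on $d$, whereas those of~\cite{IKL} do not. Our upper bounds cover the forward state error, and not the potential and backward components of the total energy. Finally, the chaotic examples are purpose-built time-dependent fields. We do not know whether a fixed Gaussian or bounded-confidence kernel can produce the same rate.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

\paragraph{Scaling.}
Dividing $x$ by $\sigma$ turns the parameters $(\sigma,L_f,L_F,C_Z)$ into $(1,L_f,\sigma L_F,\sigma C_Z)$. With $\sigma=1$, the change of variables $(x,t)\mapsto(\sqrt a\,x,at)$ acts by
\begin{equation}\label{eq:scale}
(L_f,L_F,C_Z,T)\mapsto(a^{-1}L_f,\ a^{-3/2}L_F,\ a^{-1/2}C_Z,\ aT).
\end{equation}
Both changes preserve $\bar\eps$, $\A_p$, $\Lambda_{p,d}T$ and $\sigma^2C_Z^2T$. They shift $\log\rho_0$ by a constant, but \eqref{eq:iv} is restored by adding the same constant to $F$ and $\tilde F$ and a multiple of $T-t$ to $Y$ and $\tilde Y$. From now on $\sigma=1$.

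Write $\phi\coloneqq-Y$, so that $b=f+\nabla\phi$ and
\begin{equation}\label{eq:phi}
\partial_t\phi+f\cdot\nabla\phi+\tfrac12|\nabla\phi|^2+\tfrac12\Delta\phi=F .
\end{equation}
Let $\mathcal L=\partial_t+b\cdot\nabla+\frac12\Delta$. Let $\Phi_{s,t}$ be the stochastic flow of the true bridge, and set $J_{s,t}=\nabla\Phi_{s,t}$.

\paragraph{Logarithmic derivatives.}
Suppose that $h>0$ solves $\partial_th=\frac12\Delta h-\dv(\beta h)-Fh$, and that $\beta$, $F$ and $\log h_s$ have bounded derivatives of every order at least one. The Feynman--Kac formula reads
\begin{equation}\label{eq:fk}
h_t(x)=\E\Bigl[h_s(\Xi_s)\exp\Bigl(-\int_s^t(F+\dv\beta)(\Xi_r,r)\di r\Bigr)\Bigr],
\end{equation}
where $\Xi$ runs backward in time from $\Xi_t=x$ with drift $-\beta$ and additive noise. The derivatives of $\Xi$ in $x$ have deterministic bounds. Differentiating \eqref{eq:fk} shows that the derivatives of $\log h_t$ stay bounded on bounded time intervals, and that
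\begin{equation}\label{eq:lip}
\Lip\log h_t\le e^{\int_s^t\Lip\beta\di r}\Bigl(\Lip\log h_s+\int_s^t\Lip(F+\dv\beta)\di r\Bigr).
\end{equation}
This applies to Fokker--Planck densities, with no cost term. It also applies to $h=e^{-\widehat Y}$, with $\beta=f$.

\paragraph{Cited estimates.}
We use the following results.
\begin{enumerate}[label=(E\arabic*)]
\item \cite{MNP}. If a smooth, compactly supported drift is bounded by $1$, then the Jacobian of its flow with unit additive noise satisfies $\sup_x\E\|J_{s,t}(x)\|^4\le C$ for $0\le t-s\le1$.
\item \cite{AS,Lieberman}. Let $h\ge0$ solve $\partial_th=\frac12\Delta h-\dv(\beta h)$. Then
\[
h(x,t)\le K\int_{t-1}^t\int_{B_1(x)}h,
\]
where $K$ depends only on $d$ and a bound for $|\beta|$ on this cylinder. If $\beta$ is bounded in $C^2$ on $\R^d\times[t-2,t]$, then $|\nabla h(x,t)|$ obeys a bound of the same form, and Harnack's inequality $\sup_{B_R(x)}h(\cdot,t-1)\le Kh(x,t)$ holds. In these two cases $K$ depends only on $d$, $R$ and the $C^2$ bound.
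\end{enumerate}

\subsection{Upper Bounds}

\begin{lemma}[Reduction to the Jacobian]\label{lem:drift}
For every admissible pair and $1\le p\le2$,
\[
(\E|z_t|^p)^{1/p}\le2\sqrt T\,\bar\eps\ \sup_{x,\,s\le t}\bigl(\E\|J_{s,t}(x)\|^p\bigr)^{1/p}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $\psi=\tilde\phi-\phi$ and $k=\tilde F-F-(\tilde f-f)\cdot\nabla\phi$, and let $\tilde{\mathcal L}$ be the learned generator. Subtracting the two copies of \eqref{eq:phi} gives
\[
\mathcal L\psi=k+\tfrac12|\tilde f-f|^2-\tfrac12|\tilde b-b|^2,\qquad
\tilde{\mathcal L}\psi=k+\tfrac12|\nabla\psi|^2 .
\]
The endpoint laws agree, so It\^o's formula gives $\E\int_0^T\mathcal L\psi(X_t,t)\di t=\E\int_0^T\tilde{\mathcal L}\psi(\tilde X_t,t)\di t$.

Let $\delta\in[0,1]$ be the total variation distance between the two path laws, and let $a=T(\eps_F+C_Z\eps_f)$. The two expected integrals of $k$ differ by at most $2a\delta$. By Girsanov's theorem and Pinsker's inequality, $\frac12\E\int_0^T|\tilde b-b|^2(X_t,t)\di t\ge2\delta^2$. Hence
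\[
\E\int_0^T|\nabla\psi|^2(\tilde X_t,t)\di t\le T\eps_f^2+4a\delta-4\delta^2\le T\eps_f^2+a^2\le\bar\eps^2 ,
\]
and therefore $\E\int_0^T|\tilde b-b|^2(\tilde X_t,t)\di t\le4\bar\eps^2$.

After subtracting $W$, both processes solve ordinary differential equations. The Alekseev--Gr\"obner variation-of-constants formula thus applies path by path:
\[
z_t=\int_0^tJ_{s,t}(\tilde X_s)\,(\tilde b-b)(\tilde X_s,s)\di s .
\]
The random field $J_{s,t}$ is independent of $\tilde X_s$. The Minkowski and Cauchy--Schwarz inequalities give the claim.
\end{proof}

\begin{lemma}[Second moment]\label{lem:second}
$\E\|J_{s,t}(x)\|^2\le C\exp\bigl(C(L_f+C_Z^2)(t-s)\bigr)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
By the chain rule and independence of increments, $\sup_x\E\|J_{s,t}(x)\|^p$ is submultiplicative over adjacent intervals. With (E1) and scaling, this shows that a compactly supported drift bounded by $R$ has $\E\|J_{s,t}\|^4\le Ce^{CR^2(t-s)}$.

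Rescale so that $L_f+C_Z^2=1$. Let $\dot\gamma_r=f(\gamma_r,r)$ with $\gamma_s=x$. The process $\Phi_{s,r}(x)-\gamma_r$ has drift
\begin{equation}\label{eq:frame}
\beta(y,r)=b(y+\gamma_r,r)-f(\gamma_r,r),\qquad|\beta(y,r)|\le1+|y| .
\end{equation}
Suppose $t-s\le h\le1$, and let $M=\sup_{s\le r\le t}|\Phi_{s,r}(x)-\gamma_r|$. Gr\"onwall's inequality gives $M\le e(1+\sup_r|W_r-W_s|)$, so $\PP(M\ge n-1)\le Ce^{-cn^2}$. On $\{M<n\}$, the Jacobian is unchanged if $\beta$ is multiplied by a cutoff that equals one on $B_n$ and vanishes outside $B_{n+1}$. By Cauchy--Schwarz,
\[
\E\|J_{s,t}(x)\|^2\le C\sum_{n\ge1}e^{C(n+2)^2h}\,\PP(M\ge n-1)^{1/2}.
\]
This is bounded when $h$ is a small constant. Submultiplicativity extends the bound to all intervals.
\end{proof}

\begin{lemma}[One-sided Hessian bound]\label{lem:semi}
For all $x$ and $t<T$,
\[
\nabla^2\phi(x,t)\succeq-C\Bigl(L_f+G^{2/3}+\frac1{T-t}\Bigr)\mathrm{Id}.
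\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:semi}]
By a shift of time and \eqref{eq:scale}, it suffices to prove $\nabla^2\phi(x_0,0)\succeq-C\,\mathrm{Id}$ when $L_f\le1$, $G\le1$ and $T\ge1$.

Start the diffusion with drift $b$ from the density $\mu_0\propto\exp(-\langle(x-x_0)/r\rangle)$, and let $\mu_t$ be its density. By \eqref{eq:fk}, the derivatives of $\log\mu_t$ are bounded, which justifies the integrations by parts below. In this proof $\E$ denotes integration against $\mu_t$. Set
\[
H=\nabla^2\phi,\qquad Q=\nabla^2\log\mu_t,\qquad q(t)=\E\|H\|_{\mathrm F}^2,\qquad I(t)=\E|\nabla\log\mu_t|^2 .
\]

\emph{Evolution of the Hessian.} Fix a unit vector $e$. Differentiating \eqref{eq:phi} gives $\mathcal L\partial_e\phi=g$, where $g=\partial_eF-\partial_ef\cdot\nabla\phi$ satisfies $|g|\le G\le1$. Differentiating again gives
\[
\mathcal L\partial_e^2\phi=-|He|^2-\partial_ef\cdot He+\partial_eg .
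\]
Integration by parts yields $|\E\partial_eg|\le\sqrt I$. Thus $a_e(t)\coloneqq\E\partial_e^2\phi$ satisfies
\begin{equation}\label{eq:ae}
a_e'\le-\tfrac12\E|He|^2+\tfrac12+\sqrt I .
\end{equation}
Summing over a basis, $a\coloneqq\E\Delta\phi$ satisfies $a'\le-\frac12q+\frac d2+d\sqrt I$.

\emph{Evolution of the Fisher information.} We have $\partial_t\mu=-\dv(\mu w)$ with $w=b-\frac12\nabla\log\mu$. The first variation of $I$ is $-(2\Delta\log\mu+|\nabla\log\mu|^2)$, and $\mu$ times its gradient equals $-2\dv(\mu Q)$. Therefore
\[
I'=2\E\operatorname{tr}(Q\nabla b)-\E\|Q\|_{\mathrm F}^2
\le-\tfrac12\E\|Q\|_{\mathrm F}^2+2\E\|\nabla b\|_{\mathrm F}^2
\le-\frac{I^2}{2d}+4q+4d .
\]
The last step uses $I=-\E\operatorname{tr}Q$.

\emph{Closing the estimates.} Put $S=I+16a$ and $D=(I^2+q)^{1/2}$. Then $|S|\le CD$ and
\[
S'\le-\frac{I^2}{2d}-4q+12d+16d\sqrt I\le-cD^2+C .
\]
Multiply by $\omega(t)=(t(1-t))^{3/2}$ and integrate by parts on $[0,1]$:
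\[
c\int\omega D^2\le C+\int\omega'S\le C+C\Bigl(\int\frac{\omega'^2}{\omega}\Bigr)^{1/2}\Bigl(\int\omega D^2\Bigr)^{1/2}.
\]
Both $\omega'^2/\omega$ and $\omega^{-1/3}$ are integrable. Hence $\int\omega D^2\le C$, and H\"older's inequality gives
\[
\int_0^1\sqrt I\le\Bigl(\int\omega I^2\Bigr)^{1/4}\Bigl(\int\omega^{-1/3}\Bigr)^{3/4}\le C,
\]
uniformly in $r$. Finally, use $\E|He|^2\ge a_e^2$ in \eqref{eq:ae}:
\[
-a_e(0)=\int_0^1\bigl((1-t)^2a_e\bigr)'\di t
\le\int_0^1\Bigl(-2(1-t)a_e-\tfrac12(1-t)^2a_e^2\Bigr)\di t+C\le2+C .
\]
As $r\to0$, $a_e(0)$ tends to $\partial_e^2\phi(x_0,0)$.
\end{proof}

\begin{lemma}[Volume growth]\label{lem:volume}
If $L_f+C_Z^2=1$ and $t-s\ge1$, then $\E\det J_{s,t}(x)\le Ce^{dL_fT}(1+T)^d$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $h(y,r)=\E\det J_{r,t}(y)$. Since $|b(y,r)-b(y',r)|\le L_f|y-y'|+2$, the diffeomorphism $\Phi_{r,t}$ maps a unit ball to a set of diameter at most $2e^{L_fT}(1+T)$. By the change of variables formula, the integral of $h(\cdot,r)$ over any unit ball is at most $Ce^{dL_fT}(1+T)^d$.

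By Liouville's formula, $\det J_{r,t}$ is the exponential of the integral of $\dv b$ along the trajectory. The Feynman--Kac formula then gives $\partial_rh+\frac12\Delta h+\dv(bh)=0$. The function $h(y+\gamma_r,r)$ solves the same equation with $b$ replaced by the drift $\beta$ of \eqref{eq:frame}, and $|\beta|\le2$ on the unit ball. Reverse time and apply the first estimate of (E2) on $B_1\times[s,s+1]$.
\end{proof}

\begin{lemma}[First moment]\label{lem:first}
$\log\E\|J_{s,t}(x)\|\le C\bigl(L_f+(d-1)G^{2/3}\bigr)T+C\log(2+C_Z^2T)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Rescale so that $L_f+C_Z^2=1$. If $t-s\le2$, apply Lemma~\ref{lem:second}. Otherwise let $t'=t-1$. By the same lemma, $\E\|J_{s,t}\|\le C\,\E\|J_{s,t'}\|$.

By Lemma~\ref{lem:semi}, every eigenvalue of the symmetric part of $\nabla b(\cdot,r)$ is at least $-K(r)$, where $K(r)=C(L_f+G^{2/3}+(T-r)^{-1})$. The largest eigenvalue is therefore at most $\dv b+(d-1)K(r)$. Consequently,
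\[
\|J_{s,t'}\|\le\det J_{s,t'}\cdot\exp\Bigl((d-1)\int_s^{t'}K(r)\di r\Bigr).
\]
Since $t'\le T-1$, the integral is at most $C(L_f+G^{2/3})T+C\log T$. Take expectations and apply Lemma~\ref{lem:volume}. In these units $T=L_fT+C_Z^2T$, so $\log(1+T)\le L_fT+\log(2+C_Z^2T)$. The resulting bound is invariant under \eqref{eq:scale}.
\end{proof}

\subsection{Lower Bounds}

The learned bridges come from one observation. If $\tilde\rho$ solves \eqref{eq:fp} with drift $b+w$, then
\begin{equation}\label{eq:perturb}
(\tilde f,\tilde F,\tilde Y,\tilde\rho)=(f+w,\ F+w\cdot\nabla\phi,\ Y,\ \tilde\rho)
\end{equation}
solves \eqref{eq:hjb}--\eqref{eq:fp}.

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Take $Y=F=0$ and $f=a(t)x$, with $a(t)=L_f\cos(\pi t/T)$. Let $\rho_0\propto e^{-C_Z\langle x\rangle}$, and use \eqref{eq:perturb} with $w=a(t)e_1$. Put
\[
A(t)=\exp\int_0^ta=\exp\bigl(\pi^{-1}L_fT\sin(\pi t/T)\bigr)\ge1 .
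\]
Then $z_t=(A(t)-1)e_1$, so $z_T=0$ and the terminal laws agree. Each marginal is the law of $A(t)X_0$ plus an independent Gaussian vector, so its logarithm is $C_Z$-Lipschitz. The pair is thus admissible. We have $\sqrt T\bar\eps=L_fT(1+C_Z\sqrt T)$. Evaluate at $t=T/2$ and use $e^x-1\ge xe^{x/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:modes}]
Take $f=F=0$, $\phi=\log\cosh x_1-t/2$ and $e^{-\widehat Y(\cdot,0)}\propto\prod_i\sech^2x_i$. By \eqref{eq:lip}, $|\nabla\widehat Y|\le2\sqrt d$ at all times. The coordinates are independent and we perturb only the first, so we write the rest for $d=1$. The drift is $b=\tanh x$.

Fix $\kappa\in C_c^\infty(\R\times(0,1))$ such that $k\coloneqq\partial_t\kappa+b\,\partial_x\kappa-\frac12\partial_x^2\kappa$ is not identically zero. Set
\[
\tilde\rho=\rho+\eps\,\partial_x\kappa,\qquad w=-\eps k/\tilde\rho .
\]
Then $\tilde\rho$ solves \eqref{eq:fp} with drift $b+w$. For sufficiently small $\eps$, the pair \eqref{eq:perturb} is admissible, $\bar\eps\le CT\eps$, and $|z_T|\le C\eps e^T\le1$.

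As $\eps\to0$,
\[
\frac{z_1}{\eps}\to-\int_0^1\exp\Bigl(\int_s^1\sech^2X_r\di r\Bigr)\frac k\rho(X_s,s)\di s .
\]
The limit is a continuous functional of the path. It is nonzero on a path that avoids the support of $k$ except for a short stay near a point where $k\ne0$, reached and left sufficiently fast. The law of $X$ has full support, so the limit is nonzero with positive probability. By Fatou's lemma, $N_t\coloneqq\tanh\tilde X_t-\tanh X_t$ satisfies $\E|N_1|\ge c\eps$ for small $\eps$.

Direct calculation gives $\mathcal L\tanh=0$ and $\mathcal L\sech=-\frac12\sech$. Hence $N$ is a martingale after time $1$, and $\E\sech X_T\le e^{-T/2}$. Moreover,
\[
|N_T|=\sinh|z_T|\,\sech\tilde X_T\,\sech X_T\le2|z_T|\sech X_T .
\]
Since $\sech\le1$, H\"older's inequality gives
\[
c\eps\le\E|N_T|\le2(\E|z_T|^p)^{1/p}e^{-(p-1)T/(2p)}.\qedhere
\]
\end{proof}

A smooth gradient field has a symmetric derivative, but compositions of gradient flows can approximate a shear. This is the source of stretching in the third example.

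\begin{lemma}[A stretching gradient flow]\label{lem:shear}
There are $\lambda>0$, a finite list $\mathcal O$ of plane rotations with rational entries, and a smooth function $U_0(\xi,s)$, $2\pi$-periodic in each coordinate of $\xi\in\R^2$ and compactly supported in $s\in(0,1)$, with the following property. If $\Gamma$ is the time-one map of $\dot\xi=\nabla U_0(\xi,s)$ and $(O,\xi)$ is uniform on $\mathcal O\times[0,2\pi]^2$, then
\[
\E\log|\nabla\Gamma(\xi)Oe|\ge2\lambda\qquad\text{for every unit vector }e .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shear}]
The fields
\[
A_1=\sin\xi_1\,(1,0),\quad A_2=\sin(\xi_1+\xi_2)\,(1,1),\quad
A_3=\cos\xi_1\,(1,0),\quad A_4=\cos(\xi_1+\xi_2)\,(1,1)
\]
and $A_5=\sin\xi_2\,(0,1)$ are gradients of periodic functions. With $[A,A']=(\nabla A')A-(\nabla A)A'$,
\[
[A_1,A_2]+[A_3,A_4]+A_5=-2\sin\xi_2\,(1,0)\eqqcolon A_* .
\]
Compose the two commutators of time-$h$ flows with the time-$h^2$ flow of $A_5$. By Taylor expansion, the resulting map is $\mathrm{id}+h^2A_*+O(h^3)$ in $C^2$. With $h=n^{-1/2}$, its $n$-th iterate converges in $C^1$ to the time-one flow of $A_*$, which is the shear $\Sigma(\xi)=(\xi_1-2\sin\xi_2,\xi_2)$. Each iterate is a finite composition of gradient flows. After a smooth reparametrization of time, it is the time-one map of a function $U_0$ of the required kind.

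If a $2\times2$ matrix $M$ has singular values $s_1,s_2>0$, the mean of $\log|Me|$ over the unit circle is $\log\frac{s_1+s_2}2$. When $\det M=1$, this is positive unless $M$ is a rotation. Hence $\log|\nabla\Sigma(\xi)e|$ has positive mean over $(\xi,e)$, and the same holds for a sufficiently close iterate $\Gamma$.

The function $e\mapsto\E_\xi\log|\nabla\Gamma(\xi)e|$ is uniformly continuous. Its average over sufficiently many equally spaced rotations is therefore bounded below by a positive constant. This persists when each rotation is replaced by a nearby one with rational entries, and such rotations are dense.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chaos}]
We first stir at unit scale, to amplify the initial error, and then at growing scales up to $\ell$. A small constant $\tau$ is fixed in Step 4, depending only on Lemma~\ref{lem:shear}. Other constants may depend on $\tau$, and $C_1$ is chosen last.

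\emph{Step 1: the true bridge.} Let $n=\lfloor T/2\rfloor$ and
\[
\ell_j=e^{\lambda(j-n)_+/2},\qquad t_1=1,\qquad t_{j+1}=t_j+\sqrt{\ell_j}.
\]
Let $m\ge n$ be the largest index with $\ell_m\le\ell$. Then $\ell_m\ge c\ell$, $t_n=n$ and $t_m\le n+C\sqrt\ell\le T$. Draw $(O_j,\theta_j)$ independently and uniformly from $\mathcal O\times[0,2\pi]^2$, independently of $(X_0,W)$. For $1\le j<m$ and $t\in[t_j,t_{j+1}]$, set
\[
U(x,t)=\frac{\ell_j^{3/2}}\tau\,U_0(\xi,s),\qquad
\xi=\frac{O_j(x_1,x_2)}{\ell_j}+\theta_j,\qquad s=\frac{t-t_j}{\tau\sqrt{\ell_j}} .
\]
Set $U=0$ after $t_m$. Let $\rho_0\propto\prod_i\sech x_i$. For $t\in[0,1]$, take $U=\zeta(t)\log\rho_0$ in form (a), where $\zeta$ is smooth, equals one near $0$ and vanishes near $1$. In form (b) take $U=0$ there.

Put $V=\partial_tU+\frac12|\nabla U|^2+\frac12\Delta U$. On the $j$-th interval,
\[
|\nabla^kU|\le C_k\ell_j^{3/2-k},\qquad|\nabla^kV|\le C_k\ell_j^{1-k}.
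\]
In form (a), take $f=0$, $\phi=U$, $F=V$ and $\vartheta=0$. In form (b), take $F=0$ and
\[
\vartheta=-\frac{V\,e_1}{B+\partial_1U},\qquad
f(x,t)=\vartheta(x-Bte_1,t),\qquad
\phi(x,t)=Bx_1-\tfrac12B^2t+U(x-Bte_1,t).
\]
For large $C_1$ the denominator is at least $B/2$, and $|\nabla^k\vartheta|\le C_k\ell_j^{1-k}/B$. Substitution verifies \eqref{eq:phi} in both forms. The stated bounds on $\Lip f$, $\Lip F$ and $\nabla Y$ follow, and so does \eqref{eq:iv} in form (a).

Let $\rho$ solve \eqref{eq:fp} from $\rho_0$. We describe the marginals and trajectories in the moving coordinates $x-Bte_1$, where the drift is $\beta=\nabla U+\vartheta$. This does not change $z$.

\emph{Step 2: the backward potential.} We claim that $|\nabla\log\rho_t|\le C$ for $t\le n$, uniformly in $n$. For $t\le3$ this is \eqref{eq:lip}.

On $[1,n]$ the drift $\beta$ is uniformly bounded in $C^2$. Since the rotations are rational, it has a fixed period $P$ in each coordinate. The inequalities $\rho_t(x\pm Pe_i)\le C\rho_t(x)$ hold at $t=1$. By \eqref{eq:fk} and periodicity, they hold on $[1,n]$ with the same constant. For a large constant $A$, set
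\[
M_t(x)=\int\rho_t(y)e^{-A\langle y-x\rangle}\di y .
\]
Summing over translates of the cube $x+[0,P]^d$ shows that $M_t(x)$ is at most $C$ times the mass of this cube. The first two derivatives of the weight are bounded by a multiple of the weight, so \eqref{eq:fp} gives $|\partial_tM_t|\le CM_t$. For $3\le t\le n$, (E2) now yields
\[
|\nabla\rho_t(x)|\le C\sup_{t-1\le r\le t}M_r(x)\le CM_{t-1}(x)\le C\rho_t(x),
\]
which proves the claim.

Thus $|\nabla\widehat Y|\le B+C$ up to time $n$. After that time, $f$ and $F$ vanish outside an interval of length $C\sqrt\ell$, and $\Lip(F+\dv f)\le C$. Apply \eqref{eq:lip} to $e^{-\widehat Y}$. In form (a) it gives $|\nabla\widehat Y|\le C\sqrt\ell$. In form (b) it gives
\[
|\nabla\widehat Y|\le e^{C\sqrt\ell/B}(B+C\sqrt\ell)\le4B
\]
when $C_1$ is large.

\emph{Step 3: the learned bridge.} Let $\nabla^\perp=(-\partial_2,\partial_1,0,\dots,0)$. Take a smooth $\chi\ge0$ with integral one, supported in $(0,\tau_0)\subset(0,1)$, and set
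\[
w=\eps\chi(t)\nabla^\perp\log\rho_t .
\]
Then $\dv(\rho w)=0$, so \eqref{eq:perturb} applies with $\tilde\rho=\rho$. The coordinates $x_3,\dots,x_d$ solve the same closed equations in both systems, so $z$ stays in the plane of the first two coordinates.

On $[0,1]$ the moving-frame dynamics do not depend on $T$, $\ell$, the value of $B$, or the $(O_j,\theta_j)$. There $|z|\le C\eps$ and $\dot z=w(\tilde X_t,t)+O(\eps)$. Hence, as $\tau_0,\eps\to0$,
\[
z_{\tau_0}/\eps\to\nabla^\perp\log\rho_0(X_0)\quad\text{in probability},
\]
and the limit is almost surely nonzero. The drift is Lipschitz, so $|z_1|\ge c|z_{\tau_0}|$. We can therefore fix $\tau_0$ and $\chi$ so that the event $\Omega_1=\{|z_1|\ge c\eps\}$ has probability at least $0.99$ for all $\eps\le c$. With $\chi$ fixed, the bounds on $\tilde f-f$ and $\tilde F-F$ follow from \eqref{eq:fk}.

\emph{Step 4: growth of the error.} Let $R_j=|z_{t_j}|/\ell_j$. Let $\mathcal F_j$ be generated by $X_0$, the noise up to $t_j$, and $(O_i,\theta_i)_{i<j}$.

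In the variables $(\xi,s)$ of the $j$-th interval, both trajectories solve
\[
\mathrm d\xi=\bigl(\nabla U_0+\vartheta^*\bigr)(\xi,s)\di s+\nu\di W^*_s,\qquad0\le s\le1,
\]
with the same standard Brownian motion $W^*$. Here $\nu=\sqrt\tau\,\ell_j^{-3/4}\le\sqrt\tau$. The rescaled field $\vartheta^*$ vanishes in form (a), and in form (b) it satisfies $\|\vartheta^*\|_{C^1}\le C\sqrt\ell/B\le\tau$ for large $C_1$. For $s\ge1$ the drift vanishes and $z$ is constant.

The difference of the two solutions solves a linear equation, whose coefficient is the derivative of the drift averaged over the segment joining them. This coefficient is bounded. Compare it with $\nabla^2U_0$ along the deterministic flow from the initial point $\xi_0$ of the true trajectory. With $e=z_{t_j}/|z_{t_j}|$, Gr\"onwall's inequality gives
\[
\Bigl|\log\frac{|z_{t_{j+1}}|}{|z_{t_j}|}\Bigr|\le K,\qquad
\Bigl|\log\frac{|z_{t_{j+1}}|}{|z_{t_j}|}-\log|\nabla\Gamma(\xi_0)O_je|\Bigr|
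\le K\Bigl(\tau+R_j+\sqrt\tau\sup_{s\le1}|W^*_s|\Bigr),
\]
where $K$ depends only on $U_0$.

Given $\mathcal F_j$, the pair $(O_j,\xi_0\bmod2\pi)$ is uniform, so Lemma~\ref{lem:shear} applies. Fix $\tau$ and $\eta$ so small that the conditional mean of the last error is at most $\lambda$ when $R_j\le\eta$. Since $\ell_{j+1}/\ell_j\le e^{\lambda/2}$, the increments $D_j=\log(R_{j+1}/R_j)$ satisfy
\[
|D_j|\le K+\lambda,\qquad\E[D_j\mid\mathcal F_j]\ge\lambda/2\quad\text{on }\{0<R_j\le\eta\}.
\]
For a small constant $\gamma>0$ we have $e^{-\gamma D_j}\le1-\gamma D_j+\gamma^2D_j^2$. Treating the cases $R_j\le\eta$ and $R_j>\eta$ separately gives
\[
\E[R_{j+1}^{-\gamma}\mid\mathcal F_j]\le(1-c)R_j^{-\gamma}+C\qquad\text{on }\Omega_1 .
\]
Iterating, and using $m\ge\lfloor T/2\rfloor$, we obtain $\E[R_m^{-\gamma}\mathbf 1_{\Omega_1}]\le C\eps^{-\gamma}e^{-cT}+C$. By Markov's inequality, $R_m\ge c\min\{1,\eps e^{cT}\}$ with probability at least $0.9$. Finally, $|z_T|=\ell_mR_m$.

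By Fubini's theorem, the same probability bound holds for at least one fixed value of the sequence $(O_j,\theta_j)$. The bounds of Steps 1--3 hold for every value.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The constant $\A_p$ is nondecreasing in $p$. Lemmas~\ref{lem:drift} and~\ref{lem:second} bound $\A_2$, and Lemmas~\ref{lem:drift} and~\ref{lem:first} bound $\A_1$. Taking the better of the two for $p\le1$ gives all the upper bounds.

For the lower bounds it suffices to treat each summand of $\Lambda_{p,d}$ separately. Proposition~\ref{prop:linear} gives the summand $L_f$. It also gives $\log\A_p\ge-C\log(2+C_Z^2T)$, so we may assume that $T$ times the other summand exceeds a large constant.

For $p>1$, rescale so that $C_Z=3\sqrt d$ and apply Proposition~\ref{prop:modes}.

For $p\le1$ and $d\ge2$, rescale so that $\min\{G^{2/3},C_Z^2\}=A^2$, where $A$ is a constant that is large compared with $C_1$. Then $C_Z\ge A$ and $G\ge A^3$, and we may assume $T\ge C_1$. Apply Proposition~\ref{prop:chaos} with
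\begin{equation}\label{eq:ell}
\sqrt\ell=\min\{T,C_Z/4\}/C_1 .
\end{equation}
If $L_F\ge G/2$, use form (a), for which $\Lip F\le C_1\le L_F/2$. Otherwise $L_f\ge A^3/(2C_Z)$, and we use form (b) with $B=C_Z/4$, for which $\Lip f\le4C_1/C_Z\le L_f/2$. In both cases the gradients of the potentials are at most $C_Z$. The pair is therefore admissible provided that
\begin{equation}\label{eq:room}
C_1\eps\le L_f/2,\qquad C_1(1+B)\eps\le L_F/2 .
\end{equation}
Moreover $\bar\eps\le CTC_Z\eps$. Taking $\eps$ sufficiently small gives $\A_p\ge c\,e^{cT}/(T^{3/2}C_Z)$. Since $T,C_Z\ge1$, this implies the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Here $\sigma^{-2}\le G\le2\sigma^{-2}$, so $\Lambda_{1,d}$ is of order $\sigma^{-2/3}$. Theorem~\ref{thm:main} gives $\sup_t\E|z_t|\le e^{C\sigma^{-2/3}}(\eps_f+\eps_F)$, which implies (i).

For (ii), use the scaling and the pair from the last part of the preceding proof. The rescaled $T$ and $C_Z$ are both of order $\sigma^{-2/3}$, so \eqref{eq:ell} gives $\ell\ge c\sigma^{-4/3}$. One unit of rescaled length is of order $\sigma^{4/3}$ in the original variables.

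Take $\eps=e^{-cT}$, with the rescaled $T$ and the constant $c$ of Proposition~\ref{prop:chaos}. With probability at least $0.9$, the terminal separation is at least $c\ell$, which is a positive constant in the original variables. All parameters and conversion factors lie between two fixed powers of $\sigma$. For small $\sigma$, \eqref{eq:room} therefore holds and $\eps_f+\eps_F\le\exp(-c\sigma^{-2/3})$.

If $L_F=\sigma^{-2}$, then $L_F=G/2$. Form (a) is then used, and it gives \eqref{eq:iv}.
\end{proof}

\end{document}
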